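# Score-based Sampling: How Much Can the Response Help in Subsampling for Least-squares?

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling is a standard way to fit a linear model to a very large data set. Gradient-based sampling and its relatives let the chance of keeping a row depend on its response. We determine, up to logarithmic factors, the most that can be gained in this way. We allow any number of adaptive rounds, any quasi-convex score of the response, and any estimator. If the $n$ responses are jointly Gaussian with arbitrary covariance, then $r$ rows selected through their responses are matched by one fixed set of $O(r\log n)$ rows, with an error larger by a factor $O(\log^{5/2}n)$. In the worst case over any convex class of responses, the gain over response-independent sampling is at most $\sqrt r$ up to logarithms, and gradient-based sampling attains this order. The proofs rest on a dimension-free structure theorem: a Gaussian vector conditioned on a polyhedron is close to a mixture of unconditioned Gaussians, each supported on a translate of the subspace orthogonal to a few facet normals.

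## 1 Introduction

When a regression has too many rows, one keeps a few of them and computes the fit from those. Uniform and leverage-based sampling choose the rows from the input matrix alone. Zhu [1] proposed using the responses too. His *gradient-based sampling* computes a pilot fit and then favors rows with large gradients at that fit. He showed that this choice nearly minimizes an upper bound on the error of the weighted estimator.

Such a result compares sampling probabilities for one estimator. It leaves open how informative the response can be. One could use many pilot rounds, keep the largest residuals outright, or exploit the rows that were *not* selected. After keeping the $r$ largest residuals, for instance, we know an inequality for each of the other $n-r$ responses. With correlated responses, these inequalities could conceivably locate the solution far more accurately than the selected values do. Counting bits does not exclude this, since the selected indices have room to encode a coefficient to precision about $n^{-r}$.

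In this paper we study all these strategies together, under the name *score-based sampling*.

Theoretically, we prove two comparisons. For Gaussian responses, score-based sampling is matched up to logarithms by a fixed set of rows chosen from the covariance. For an arbitrary convex class of responses, it improves the minimax error by at most about $\sqrt r$. The bound falls to $r^{1/p-1/2}$ for $\ell_p$ classes with $1\le p\le 2$, and to a logarithmic factor for ellipsoids.

We then give two examples showing that these bounds are nearly exact. Gradient-based sampling attains each of the powers of $r$, and the factor $\log n$ in the number of rows is needed up to $\log\log n$.

Section 2 sets up the problem and Section 3 defines the algorithms. Section 4 states the results and Section 5 gives the examples. The theorems are proved in the Supplementary section.

*Notation*: $C$ and $c$ denote positive universal constants, logarithms are natural, and $n\ge2$. The Euclidean norm is $\|\cdot\|$. We write $y_Q=(y_i)_{i\in Q}$, and $\gamma$ for the standard Gaussian measure. Given vectors $a_i$ and a set or sequence $Q$ of indices, $P_Q$ is the orthogonal projector onto
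$$E_Q=\{h:\langle a_i,h\rangle=0\text{ for all }i\in Q\}.$$

## 2 Problem Set-up

Let $X$ be a known $n\times d$ matrix of full column rank with rows $x_i^T$, and let $y\in\mathbb R^n$ be the response. The least-squares solution is
$$\hat\beta_n=\Phi y,\qquad \Phi=(X^TX)^{-1}X^T .$$
Our theorems hold for every matrix $\Phi$ with $n$ columns. They therefore also cover fitted values, single coefficients and ridge regression.

A subsampling method selects rows, receives their responses, and returns an estimate $\tilde\beta$ of $\Phi y$. We call it *response-independent* if the set of rows is chosen, possibly at random, without reference to $y$. The estimate may use all of $X$.

**Related Work.** Response-independent methods include leverage-based sampling [2], volume sampling [3] and sparsification [4]. Response-dependent probabilities are derived in [1, 5, 6, 7] from error bounds or asymptotic variances of particular estimators.

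Information-based complexity studies algorithms that choose the next measurement from the values already measured. Under a Gaussian prior, such adaption does not help [8]. In the worst case it can help: Heinrich [9] found a gap of order $r^{1/4}$, up to logarithms, for computing a mean. Krieg, Novak and Ullrich [10] bound the gain when arbitrary linear measurements are allowed. These results do not apply here, because our selection depends on responses that are never delivered. Fisher information bounds under communication constraints [11] allow related kinds of dependence, but use observations that are independent given the parameter.

Polyhedral selection events are familiar from selective inference [12]. Our Theorem 3 is a Gaussian analogue of Håstad's switching lemma [13]. The closest geometric results we know are Nazarov's bound on the Gaussian surface area of a polyhedron (see [14]) and the dilation bound in [15]. They control absolute measure, whereas we must condition on polyhedra of measure about $n^{-r}$. We also borrow an argument of Milman and Pajor [16], the use of Gaussian priors for worst-case lower bounds [17], and the random-sign idea behind Nikishin's theorem [18].

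## 3 Score-based Sampling Algorithm

A function $\psi:\mathbb R\to[-\infty,\infty]$ is *quasi-convex* if its sublevel sets are intervals. Examples are constants, monotone functions, convex losses, and every nondecreasing function of an absolute residual.

> **Algorithm 1: Score-based sampling with $r$ draws**
>
> - **Seed.** Draw a random seed independently of $y$.
> - **Sampling.** For $j=1,\dots,r$:
>   1. Using the seed and the pairs received so far, assign a quasi-convex function $\psi_{j,i}$ to each row $i$.
>   2. Let $i_j$ be the smallest index maximizing $\psi_{j,i}(y_i)$ over all $n$ rows. Receive $(i_j,y_{i_j})$.
> - **Estimation.** Return any function $\tilde\beta$ of the seed and the $r$ pairs.

All choices are assumed jointly Borel measurable.

**Gradient-based sampling.** Independent random constant scores give a uniform pilot sample, and hence a pilot fit $\beta_0$. Next use
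$$\psi_{j,i}(u)=\|x_i\|\,|u-x_i^T\beta_0|/e_{j,i},$$
where the $e_{j,i}$ are independent standard exponential variables. This samples with replacement, with the probabilities of [1]. The weighted least-squares fit does not depend on the normalizing constant, so it is an admissible estimate.

**Poisson sampling and hard thresholds.** Let $p_i(\cdot)$ be quasi-convex inclusion probabilities. Use the scores $p_i(y_i)/U_i$ with independent uniform $U_i$, and give score $-\infty$ to rows already drawn. The Poisson sample consists of the draws made before the score falls below 1, so it costs one extra draw. Keeping the largest residuals is also covered, as is asking for a specified row. The pilot may be refitted after every draw.

*Remark on Algorithm 1.* The algorithm is not told exact sums over undrawn rows. Some such restriction is necessary, since $X^Ty$ is a sum of this kind. In particular, the normalizing constant in Poisson sampling must be fixed in advance or estimated from drawn rows.

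## 4 Error Bound Analysis of Sampling Algorithms

Our main result concerns Gaussian responses (see Section S.3 for the proof).

**Theorem 1.** *Let $y\sim N(b,\Omega)$, where $b$ and $\Omega\succeq0$ are arbitrary, and let $\|\cdot\|_*$ be any norm. Suppose that a score-based algorithm with $r$ draws satisfies*
$$\Pr\{\|\tilde\beta-\Phi y\|_*\le\varepsilon\}\ge 2/3 .$$
*Then there is a fixed set $Q$ of at most $Cr\log n$ rows such that*
$$\big(\mathbb E\|\Phi y-\mathbb E[\Phi y\mid y_Q]\|_*^2\big)^{1/2}\le C\varepsilon\log^{5/2}n .$$

*Remarks on Theorem 1.* (a) The competing estimate is an affine function of $y_Q$. (b) The constants do not depend on $d$, $X$ or $\Omega$. Heteroscedastic errors, correlated errors, random effects and singular covariances are all allowed. (c) The set $Q$ depends on $\Omega$ and may be costly to find, so the computational advantage described in [1] is unaffected.

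For Gaussian data, therefore, a more than logarithmic benefit from the response requires that the covariance be unknown. Our second result bounds the benefit when no distribution is given at all.

For a nonempty closed convex set $\mathcal Y\subset\mathbb R^n$, define
$$R^{\rm sc}_r(\mathcal Y)=\inf\ \sup_{y\in\mathcal Y}\ \mathbb E\|\tilde\beta-\Phi y\|,$$
where the infimum is over score-based algorithms with $r$ draws. Define $R^{\rm ind}_N(\mathcal Y)$ in the same way over response-independent methods with at most $N$ rows.

Call $T>0$ a *$k$-type bound* for $\mathcal Y$ if, for all $f_1,\dots,f_k\in\mathcal Y-\mathcal Y$, some $b\in\mathbb R^n$ satisfies
$$\Pr\Big\{b+\frac1{T\sqrt k}\sum_{j=1}^k g_jf_j\in\mathcal Y\Big\}\ge0.9, \tag{1}$$
where the $g_j$ are independent standard normal variables. For a unit ball, this is a version of the Gaussian type 2 constant on $k$ vectors.

**Theorem 2.** *There is a universal constant $C_1$ with the following property. Let $r\le n$ and $k=\lceil C_1r\log^2n\rceil$, and let $T$ be a $k$-type bound for $\mathcal Y$. Then, for some $N\le Cr\log n$,*
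$$R^{\rm ind}_N(\mathcal Y)\le C\,T\log^{5/2}n\cdot R^{\rm sc}_r(\mathcal Y).$$

**Corollary 1.** *With $N$ as above, $R^{\rm ind}_N(\mathcal Y)\le C\,G\,R^{\rm sc}_r(\mathcal Y)$ in each of the following cases.*

*(a) $\mathcal Y$ is an ellipsoid, possibly degenerate or unbounded, and $G=\log^{5/2}n$.*

*(b) $\mathcal Y$ is an $\ell_p$ ball or the set $\{y:\min_\beta\|y-X\beta\|_p\le1\}$, where $1\le p\le2$, and $G=r^{1/p-1/2}\log^{7/2}n$.*

*(c) $\mathcal Y$ is any closed convex set, and $G=\sqrt r\log^4n$.*

The proofs are in Sections S.4 and S.5. Case (a) includes $\{y:\|y-X\hat\beta_n\|\le1\}$, which is the usual relative-error criterion. Under that criterion the response gives only a logarithmic gain, for every individual design $X$. Case (c) includes constraints such as positivity and monotonicity.

Both theorems follow from a geometric result, proved in Sections S.1 and S.2.

**Theorem 3.** *Let $M\ge3$, and let $K\subset\mathbb R^k$ be an intersection of at most $M$ closed half-spaces with normals $a_i$. Suppose that $\gamma(K)\ge M^{-t}$ for an integer $t\ge1$. Then $\gamma(\cdot\mid K)$ is within total variation distance $1/10$ of a mixture of Gaussian laws*
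$$N(z,\sigma^2P_Q),\qquad z\in\mathbb R^k,\quad |Q|\le Ct\log M,\quad \sigma=c\log^{-5/2}M .$$

The dimension $k$ does not enter the bounds. Once a few of the linear forms are fixed, the conditioned vector fluctuates freely, at scale $\sigma$, in all remaining directions at once.

## 5 Examples

### 5.1 Gradient-based sampling attains the largest gain

Take $d=1$ and $x_i=1$, so that $\hat\beta_n$ is the mean of $y$. Let $\mathcal Y_p=\{y:\sum_i|y_i|^p\le n\}$, where $1\le p\le2$.

**Proposition 1.** *For $r\le n$ and $1\le N\le n/2$,*
$$R_r^{\rm sc}(\mathcal Y_p)\le4r^{-1/2},\qquad R_N^{\rm ind}(\mathcal Y_p)\ge\tfrac12(4N)^{1/p-1}.$$

*Proof.* Use Poisson gradient-based sampling with pilot $\beta_0=0$ and $p_i=\min\{1,r|y_i|/(2n)\}$. Since $\|y\|_1\le n$, the unbiased estimate $n^{-1}\sum_{i\text{ sampled}}y_i/p_i$ has variance at most $2/r$. The sample size has mean and variance at most $r/2$, so it reaches $r$ with probability at most $2/r$. In that case return 0, with error at most 1. The expected error is at most $\sqrt{2/r}+2/r$.

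The lower bound is a classical argument [19]. Let $m=\lfloor n/(2N)\rfloor\ge n/(4N)$, and put $y=\pm(n/m)^{1/p}\mathbf 1_A$, with a random sign and a uniformly random set $A$ of size $m$. The sample misses $A$ with probability at least $1/2$. It then contains no information on the sign of $\hat\beta_n=\pm(m/n)^{1-1/p}$. ∎

For $N$ of order $r\log n$, the ratio of the two bounds is $r^{1/p-1/2}$ up to logarithms. Hence every power of $r$ in Corollary 1 is exact.

### 5.2 The number of rows

**Proposition 2.** *For each $a>0$ there is $c_a>0$ with the following property. For all large $n$ and all $r\le\sqrt n$, there are a design, a Gaussian response and $\varepsilon>0$ such that $r$ score-based draws give error at most $\varepsilon$ with probability at least $3/4$. However, every estimate from a fixed set of at most $c_ar\log n/\log\log n$ rows has root mean squared error at least $\varepsilon\log^an$.*

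*Proof.* Put $\delta=1/(3\log^an)$, $q=\lfloor\log(n/r)/\log(3/\delta)\rfloor$ and $d=rq$. Split the coordinates into $r$ blocks of size $q$. For each block, include as rows a $\delta$-net of its unit sphere with at most $(3/\delta)^q\le n/r$ points. Pad with zero rows. Let $y=X\beta$ with $\beta\sim N(0,I_d)$, so that $\hat\beta_n=\beta$.

Draw the row $i$ with the largest response in each block, and estimate that block by $y_ix_i$. The total error is at most $\delta\|\beta\|$. This is at most $\varepsilon=2\delta\sqrt d$ with probability at least $3/4$. Any fixed set of at most $d/2$ rows leaves mean squared error at least $d/2$. ∎

## 6 Conclusion

We have bounded what any score-based algorithm can gain from the response. The gain is logarithmic for a known Gaussian law and for ellipsoids. It is at most about $\sqrt r$ on any convex class, and gradient-based sampling reaches this limit.

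Two questions remain. We do not know whether the factor $\log^{5/2}n$ can be replaced by a constant. We also do not know whether the theorems hold for scores that are not quasi-convex, such as a preference for small residuals, since the selection events are then not convex.

## Supplementary: Technical Results

For an affine subspace $H$, let $\gamma_H$ be the standard Gaussian measure on $H$, centered at the point of $H$ nearest the origin. We use four standard facts.

**(F1)** Gaussian measures are log-concave, and marginals of log-concave functions are log-concave [20]. Consequently, let $W$ be symmetric and convex. Then $\Pr\{G+z\in W\}\le\Pr\{G\in W\}$ for every centered Gaussian vector $G$ (Anderson's inequality). Also $\gamma_E(W\cap E)\ge\gamma(W)$ for every linear subspace $E$.

**(F2)** If $G$ is a centered Gaussian vector and $\Pr\{\|G\|_*\le a\}\ge1/2$, then $(\mathbb E\|G\|_*^2)^{1/2}\le Ca$ [21, Chapter 3].

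**(F3)** For fixed vectors $u_l$ and independent random signs, $\|\sum_l\pm u_l\|\ge\max_l\|u_l\|$ with probability at least $1/2$ [21, Chapter 2].

**(F4)** Suppose a class of sets induces at most $J$ patterns on any $k$ points. If $\nu_k$ is the empirical measure of $k$ independent draws from $\nu$, then $\mathbb E\sup_A(\nu(A)-\nu_k(A))\le2\sqrt{2\log J/k}$ [22].

### S.1 Lemmas for proving Theorem 3

**Lemma 1 (cells).** *Let $a_1,\dots,a_M\in\mathbb R^k$. Let $Z_I$, for $I\in\{1,\dots,M\}^j$, be disjoint Borel sets whose union $Z$ has positive measure. Let $\xi\sim\gamma(\cdot\mid Z)$, define $I$ by $\xi\in Z_I$, and put $H=\xi+E_I$. Given $(I,H)$, the law of $\xi$ is $\gamma_H$ conditioned on the cell $Z_I\cap H$. Moreover, for $\delta\ge0$,*
$$\Pr\{\gamma_H(Z_I\cap H)\le\delta\}\le M^j\delta/\gamma(Z).$$

*Proof.* For each fixed $I$, apply Fubini's theorem to $\gamma=\gamma_{E_I^\perp}\otimes\gamma_{E_I}$. This gives the conditional law. It also shows that the sections of $Z_I$ of measure at most $\delta$ have total $\gamma$-measure at most $\delta$. Sum over $I$. ∎

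In the rest of Sections S.1 and S.2, $M\ge3$ and
$$K=\{x:s_i(x)\ge0,\ 1\le i\le M\},\qquad s_i(x)=\alpha_i-\langle a_i,x\rangle .$$
Repeated or trivial constraints are allowed. For $x\in K$, put
$$W_K(x)=\{h:x\pm h\in K\}=\{h:|\langle a_i,h\rangle|\le s_i(x)\text{ for all }i\}.$$
The *barycenter* of $K$ is the mean of $\gamma(\cdot\mid K)$.

**Lemma 2 (room at the barycenter).** *If $\gamma(K)\ge e^{-B}$, then the barycenter $m$ satisfies $\|m\|^2\le2B$ and $\gamma(\sqrt2\,W_K(m))\ge e^{-2B}$.*

*Proof.* For $\xi\sim\gamma$, Jensen's inequality gives
$$e^{\|m\|^2}\le\mathbb E[e^{\langle m,\xi\rangle}\mid \xi\in K]\le e^{B+\|m\|^2/2},$$
which is the first claim.

For the second we follow [16]. Let $\xi,\xi'$ be independent with law $\gamma$. Their midpoint $u$ is independent of $(\xi-\xi')/2$. Thus
$$w(u):=\Pr\{\xi,\xi'\in K\mid u\}$$
equals $\gamma(\sqrt2\,W_K(u))$ on $K$ and vanishes elsewhere. It is log-concave by (F1), and $\mathbb Ew(u)=\gamma(K)^2$. Under the law reweighted by $w$, the mean of $u$ is $m$. Two applications of Jensen's inequality give
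$$\log w(m)\ge\frac{\mathbb E[w\log w]}{\mathbb Ew}\ge\log\mathbb Ew\ge-2B .\qquad∎$$

The next lemma is the reason that the dimension disappears.

**Lemma 3 (shrinking).** *Let $\gamma(K)\ge e^{-B}$ with $B\ge1$, and let $m$ be the barycenter. Put $K^{(s)}=m+(1-s)(K-m)$ and $\kappa=1/(600\log M)$. Then*
$$\gamma(K^{(s)})\ge e^{-6Bs/\kappa}\,\gamma(K)\qquad(0\le s\le\kappa).$$

*Proof.* By (F1), $s\mapsto\gamma(K^{(s)})$ is log-concave. It therefore suffices to prove $\gamma(K^{(\kappa)})\ge e^{-6B}$.

Let $p(x)$ be the Euclidean projection onto $K^{(2\kappa)}$, and let $v(x)=x-p(x)$. Both maps are monotone and piecewise affine. For almost every $x$, the derivative of $v$ is the orthogonal projector $\Pi$ onto the span of the normals active at $p(x)$, and $v(x)$ lies in that span. Let $q=q(x)$ be the rank of $\Pi$. Then $\Pi=I-P_Q$ for some set $Q$ of size $q$.

For fixed $Q$ and $\xi\sim\gamma$, we have $\mathbb E\exp(\|(I-P_Q)\xi\|^2/4)\le2^{|Q|/2}$. By a union bound, the inequalities
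$$\|(I-P_Q)x\|^2\le12(|Q|\log M+B)\quad\text{for all }Q \tag{2}$$
hold outside a set of measure at most $e^{-3B}\sum_{l\ge1}(\sqrt2/M^2)^l\le e^{-B}/4$. Let $A$ be the set of $x\in K$ satisfying (2).

Take $x\in A$ and put $D^2=12(q\log M+B)$. Then $\|\Pi x\|\le D$, and $\|m\|\le D$ by Lemma 2. The point $x-2\kappa(x-m)$ lies in $K^{(2\kappa)}$, so the projection inequality gives
$$\|v\|^2\le2\kappa\langle v,x-m\rangle\le4\kappa D\|v\| .$$
Hence $\|v\|\le4\kappa D$ and $|\langle v,x\rangle|\le4\kappa D^2$. For $|\lambda|\le1$, it follows that
$$\tfrac12\|x+\lambda v\|^2-\tfrac12\|x\|^2\le5\kappa D^2\le0.1(q+B). \tag{3}$$

The map $x\mapsto x+v(x)$ is injective and has Jacobian $2^q$. The image of $A$ has measure at most 1, so (3) gives
$$\int_A2^qe^{-0.1(q+B)}\,d\gamma\le1 .$$
Since $2^qe^{-0.1q}\ge e^{q/2}$, we obtain $\gamma(A\cap\{q>5B\})\le e^{-2.4B}\le e^{-B}/4$. Thus $A'=A\cap\{q\le5B\}$ has measure at least $e^{-B}/2$.

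The map $x\mapsto x-v(x)/2=(x+p(x))/2$ is also injective. It has Jacobian $2^{-q}$ and sends $K$ into $K^{(\kappa)}$. Applying (3) on $A'$ gives
$$\gamma(K^{(\kappa)})\ge2^{-5B}e^{-0.6B}\,e^{-B}/2\ge e^{-6B}.\qquad∎$$

Lemma 2 concerns one central point. We need a similar bound at a typical point. To obtain it, we shrink $K$ until a facet reaches the point, pass to that facet, and repeat.

**Lemma 4 (room at a typical point).** *Let $t$ be an integer with $5\le t\le M$, and suppose $\gamma(K)\ge M^{-t}$. Put $\theta=\kappa/(3600\log M)$. If $\xi\sim\gamma(\cdot\mid K)$, then with probability at least $0.96$,*
$$\gamma\big(3\theta^{-1}W_K(\xi)\big)\ge M^{-13t}. \tag{4}$$

*Proof.* Put $B=3t\log M$ and $\eta=\kappa/(600B)$, so that $\theta=t\eta/2$.

*Step 1: the process.* Start with $s_i^0=s_i$. At stage $j=0,\dots,t-1$, the indices $i_0,\dots,i_{j-1}$ have been chosen. Define
$$E_j=E_{(i_0,\dots,i_{j-1})},\qquad H_j=\xi+E_j,\qquad K_j=\{x\in H_j:s_i^j(x)\ge0\text{ for all }i\}.$$
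Let $m_j$ be the mean of $\gamma_{H_j}(\cdot\mid K_j)$. Call $i$ *free* if $a_i$ is not orthogonal to $E_j$. For such an index, $s_i^j(m_j)>0$. Put
$$\mu_j=\min_{i\text{ free}}\frac{s_i^j(\xi)}{s_i^j(m_j)},$$
and let $i_j$ be the smallest minimizer. Set $s_i^{j+1}=s_i^j-\mu_js_i^j(m_j)$ for free $i$, and leave the other constraints unchanged. If no index is free, set $\mu_j=1$ and $i_j=1$. At all stages, $s_i^j(\xi)\ge0$.

We identify the cells of this process. Given the chosen indices, $\mu_l$ depends on the point only through the linear forms indexed by $i_0,\dots,i_l$. So a point of $H_j$ produces the same data as $\xi$ before stage $j$, for as long as it produces the same indices. It produces the same first $j$ indices exactly when it satisfies the inequalities $s_i^l\ge0$ for $l\le j$, some of them strictly because of tie-breaking. This convex set contains $\xi$. Since $s_i^l\ge s_i^j$, its closure is $K_j$.

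Lemma 1 now shows, by induction on $j$, that $\gamma_{H_j}(K_j)>0$ almost surely, so the process is well defined. It also shows that, given the first $j$ indices and $H_j$, the law of $\xi$ is $\gamma_{H_j}(\cdot\mid K_j)$.

*Step 2: the total shrinkage.* Call stage $j$ *large* if $\gamma_{H_j}(K_j)\ge e^{-B}$. Stage 0 is large. By Lemma 1, the probability that some stage is not large is at most
$$\sum_{j<t}M^{j+t}M^{-3t}\le M^{-t}\le0.01 .$$

At a large stage with a free index, the event $\mu_j\ge\eta$ means that $\xi\in m_j+(1-\eta)(K_j-m_j)$. By Lemma 3, applied within $H_j$, its conditional probability is at least $e^{-0.01}\ge0.99$.

The expected number of large stages with $\mu_j<\eta$ is therefore at most $0.01t$. This number exceeds $t/2$ with probability at most $0.02$. Also $\Pr\{\mu_0<\eta\}\le0.01$. Hence, with probability at least $0.96$,
$$\text{all stages are large},\qquad\mu_0\ge\eta,\qquad\sum_{j<t}\mu_j\ge\theta. \tag{5}$$

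*Step 3: adding up the room.* Assume (5), and let $W_j=\{h\in E_j:m_j\pm h\in K_j\}$. If $h_j\in W_j$ for each $j$, then for every $i$,
$$\Big|\Big\langle a_i,\sum_j\mu_jh_j\Big\rangle\Big|\le\sum_{j:\ i\text{ free at stage }j}\mu_js_i^j(m_j)=s_i(\xi)-s_i^t(\xi)\le s_i(\xi).$$
Thus $W_K(\xi)\supset\sum_j\mu_jW_j$.

Let $E=E_{t-1}$, which has codimension less than $t$, and let $V=\sqrt2\,\theta^{-1}W_K(\xi)$. Lemma 2 and (F1) give $\gamma_E(\sqrt2\,W_j\cap E)\ge e^{-2B}$ for every $j$. By log-concavity and (5),
$$\gamma_E(V\cap E)\ge e^{-2B}.$$
In addition, $V\supset\rho\sqrt2\,W_0$ with $\rho=\eta/\theta=2/t<1$, and $\gamma(\sqrt2\,W_0)\ge e^{-2B}$.

Take independent $G\sim\gamma$ and $G'\sim\gamma_E$. The vector $\rho G+\sqrt{1-\rho^2}\,G'$ lies in $2V$ with probability at least $e^{-4B}$. Its covariance is the identity on $E$ and $\rho^2$ times the identity on $E^\perp$. Its density is therefore at most $\rho^{-t}$ times that of $\gamma$. Hence
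$$\gamma(2V)\ge\rho^te^{-4B}\ge M^{-13t},$$
which implies (4). ∎

### S.2 Proof of Theorem 3

Replacing $t$ by $\max\{t,5\}$, we may assume $t\ge5$. If $t>M$, take $Q=\{1,\dots,M\}$. Then $K$ is invariant under translations by $E_Q$, and the mixture representation is exact for every $\sigma\le1$. So assume $t\le M$.

Put $N=\lceil80t\log M\rceil$ and $\Lambda=\sqrt{2\log(100M)}$. Choose $c$ so that
$$\sigma=c\log^{-5/2}M\le\frac{\theta}{3(\Lambda+3)}.$$
Write a standard Gaussian vector as $\xi=\zeta+\sigma g$, where $\zeta\sim N(0,(1-\sigma^2)I)$ and $g\sim\gamma$ are independent. For now we do not condition on $K$.

*Revealing constraints.* Reveal $\zeta$ and start with $Q=\emptyset$. Put $z_Q=\zeta+\sigma(I-P_Q)g$. Call an index $i$ *critical* if
$$P_Qa_i\ne0\quad\text{and}\quad s_i(z_Q)\le\Lambda\sigma\|P_Qa_i\| .$$
While a critical index exists and $|Q|<N$, add the smallest one to $Q$ and reveal $\langle a_i,g\rangle$.

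Let $i_l$ be the index added at step $l$. Let $v_l=P_Qa_{i_l}$, computed before it is added, and let $Z_l=\langle v_l,g\rangle/\|v_l\|$. Each direction $v_l$ is determined by the past and is orthogonal to the earlier directions. So the $Z_l$ are independent standard normal variables, once we append independent ones after the procedure stops. For the same reason, given everything revealed, $\xi$ has law $N(z_Q,\sigma^2P_Q)$.

*The procedure usually stops early.* Suppose that $\xi\in K$, that $N$ steps are made, and that $\sum_{l\le N}Z_l^2\le4N$. Then at least $N/2$ steps have $|Z_l|\le3$. At each such step,
$$s_{i_l}(\xi)\le(\Lambda+|Z_l|)\sigma\|v_l\|\le\theta\|v_l\|/3 .$$
Every $h\in3\theta^{-1}W_K(\xi)$ therefore satisfies $|\langle a_{i_l},h\rangle|\le\|v_l\|$ at these steps.

Now let $h$ be a fresh standard Gaussian vector. Given the earlier linear forms, $\langle a_{i_l},h\rangle$ is normal with standard deviation $\|v_l\|$. It satisfies the last inequality with conditional probability at most $0.69$. Hence
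$$\gamma\big(3\theta^{-1}W_K(\xi)\big)\le0.69^{N/2}<M^{-13t},$$
and (4) fails.

The chi-square tail bound gives $\Pr\{\sum_{l\le N}Z_l^2>4N\}\le e^{-N/2}\le0.01\gamma(K)$. Together with Lemma 4, this yields
$$\Pr\{N\text{ steps are made}\mid\xi\in K\}\le0.05 .$$

*The mixture.* Now condition on $\xi\in K$. Given everything revealed, the law of $\xi$ is $N(z_Q,\sigma^2P_Q)$ conditioned on $K$. Suppose fewer than $N$ steps were made, so that no index is critical.

A constraint with $P_Qa_i=0$ is constant on the support of $N(z_Q,\sigma^2P_Q)$, and it holds there because $\xi\in K$. Each other constraint fails under that law with probability at most $e^{-\Lambda^2/2}=1/(100M)$. Conditioning on $K$ thus changes the law by at most $0.01$ in total variation.

Averaging over the revealed information shows that $\gamma(\cdot\mid K)$ is within $0.06$ of a mixture of the laws $N(z_Q,\sigma^2P_Q)$, with $|Q|\le N$. ∎

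### S.3 Proof of Theorem 1

Write $y=b+A\xi$ with $\xi\sim\gamma$, and let $a_i^T$ be the rows of $A$. Fix a seed for which the success probability is at least $2/3$. For $I\in\{1,\dots,n\}^r$, let $Z_I$ be the set of $\xi$ for which the algorithm draws the sequence $I$.

On a translate $H$ of $E_I$, the responses $y_I$ are constant. So are the score functions and the winning scores along the sequence $I$. Drawing $i_j$ at step $j$ means that each $\psi_{j,i}(y_i)$ is at most the winning score, with strict inequality for $i<i_j$. By quasi-convexity, this confines each $y_i$ to an interval.

Up to a null set, a nonempty cell $Z_I\cap H$ is therefore a polyhedron $K\subset H$ with at most $M=2n$ constraints. Their normals within $H$ are $\pm P_Ia_i$. The estimate $\tilde\beta$ is constant on the cell.

Put $t=r+2$. By Lemma 1, the cells with $\gamma_H(K)<M^{-t}$ have total probability at most $n^rM^{-t}\le1/32$. Hence some cell has $\gamma_H(K)\ge M^{-t}$ and conditional success probability at least $2/3-1/32$.

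Apply Theorem 3 within $H$ to this cell. Since $2/3-1/32-1/10>1/2$, some component of the mixture gives probability at least $1/2$ to the success event. This component has the form $N(z,\sigma^2P_Q)$, where $Q$ contains the indices in $I$ and $|Q|\le r+Ct\log M\le Cr\log n$. Thus, for $g\sim\gamma$,
$$\Pr\{\|\sigma\Phi AP_Qg+\Phi(b+Az)-\tilde\beta\|_*\le\varepsilon\}\ge1/2 .$$
Anderson's inequality removes the shift, and (F2) gives
$$(\mathbb E\|\Phi AP_Qg\|_*^2)^{1/2}\le C\varepsilon/\sigma .$$
Finally, $\Phi y-\mathbb E[\Phi y\mid y_Q]=\Phi AP_Q\xi$. ∎

### S.4 Proof of Theorem 2

Let $N_0\le Cr\log n$ be the integer bound on $|Q|$ in Theorem 1, and let $\mathcal D=\mathcal Y-\mathcal Y$. We may assume that $N_0<n$, that $\mathcal D\ne\{0\}$, and that $R^{\rm sc}_r(\mathcal Y)$ is finite. Fix $R>R^{\rm sc}_r(\mathcal Y)$ and an algorithm with worst-case expected error at most $R$.

A *rule* is a matrix $L$ of the same shape as $\Phi$ with at most $N_0$ nonzero columns. Write $e_L(f)=\|(\Phi-L)f\|$.

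*Step 1: any $k$ vectors.* Take $f_1,\dots,f_k\in\mathcal D$, and let $y$ be the Gaussian vector in (1). By Markov's inequality, the algorithm has error at most $10R$ with probability at least $0.9^2>2/3$. Apply Theorem 1, and write $\mathbb E[\Phi y\mid y_Q]=\Phi b+L(y-b)$. This gives a rule $L$ with
$$\frac1k\sum_{j=1}^ke_L(f_j)^2\le\eta^2,\qquad\text{where now }\ \eta=CTR\log^{5/2}n. \tag{6}$$

*Step 2: any finitely supported distribution $\nu$ on $\mathcal D$.* We claim that some rule satisfies
$$\nu\{f:e_L(f)>10\eta\}\le0.1. \tag{7}$$

For a fixed vector $w$, consider the sets
$$A_{w,L}=\{f:|w^T(\Phi-L)f|>10\eta\}.$$
The support of $w^TL$ lies in one of at most $n^{N_0}$ sets of size $N_0$. Given that set, the membership of $k$ points is determined by the signs of $2k$ affine functions on $\mathbb R^{N_0}$. These have at most $(4k+1)^{N_0}$ sign patterns.

Draw $f_1,\dots,f_k$ independently from $\nu$. If $C_1$ is large enough, (F4) gives
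$$\mathbb E\sup_L\big(\nu(A_{w,L})-\nu_k(A_{w,L})\big)\le0.02 .$$
Average this over a standard Gaussian vector $w$. Fix a sample for which the $w$-average of the supremum is at most $0.02$, and take the rule given by (6) for that sample. By Markov's inequality, $\mathbb E_w\nu_k(A_{w,L})\le0.01$. Hence $\mathbb E_w\nu(A_{w,L})\le0.03$.

If $e_L(f)>10\eta$, then $f\in A_{w,L}$ with probability at least $0.3$ over $w$. This proves (7).

*Step 3: a tail bound.* Put $\eta'=110\eta$, and choose a basis $u_1,\dots,u_m\in\mathcal D$ of the span of $\mathcal D$. Consider finitely many pairs $(f_l,\tau_l)\in\mathcal D\times[1,\infty)$, with weights $\lambda_l\ge0$ summing to 1.

Let $J_l$ be independent Poisson variables with means $\lambda_l\tau_l$. Form a list containing $u_1/m,\dots,u_m/m$ and $J_l$ copies of each $f_l/\tau_l$. Let $f^*$ be the sum of this list with independent random signs.

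With probability at least $0.9$, we have $\sum_lJ_l/\tau_l\le10$. On that event, $f^*/11$ lies in $\mathcal D$ and takes finitely many values. Apply (7) to its conditional law. The resulting rule satisfies $\Pr\{e_L(f^*)>\eta'\}\le0.2$.

By (F3), with probability at least $0.6$, every member $u$ of the list has $e_L(u)\le\eta'$. Consequently,
$$\max_ie_L(u_i)\le m\eta',\qquad\sum_l\lambda_l\tau_l\,\mathbf 1\{e_L(f_l)>\tau_l\eta'\}\le\log(1/0.6)<1. \tag{8}$$

*Step 4: minimax.* Identify rules that agree on the span of $\mathcal D$. Those satisfying the first inequality in (8) form a compact set $\mathcal L$, since it is closed and bounded in a finite union of linear spaces.

By (8) and von Neumann's minimax theorem, for any finite collection of pairs $(f,\tau)$ there is a distribution $\pi$ on $\mathcal L$ with
$$\pi\{L:e_L(f)>\tau\eta'\}\le1/\tau \tag{9}$$
for each pair in the collection. The event in (9) is open, so each condition (9) is weakly closed in $\pi$. By compactness, one distribution $\pi$ satisfies (9) for all $f\in\mathcal D$ and all $\tau\ge1$.

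Fix $y_0\in\mathcal Y$. Draw three independent rules from $\pi$, and form the three estimates $\Phi y_0+L(y-y_0)$. They use at most $3N_0$ rows, chosen independently of $y$. Return a member of the closest pair of estimates.

The error of the output is at most three times the second smallest of the three errors. By (9), that second smallest error exceeds $\tau\eta'$ with probability at most $3/\tau^2$. The expected error is therefore at most $12\eta'$ for every $y\in\mathcal Y$. Let $R$ decrease to $R_r^{\rm sc}(\mathcal Y)$. ∎

### S.5 Proof of Corollary 1

Suppose $\mathcal Y$ is a translate of the unit ball of a seminorm $\|\cdot\|_{\mathcal Y}$ on a subspace. Take $b$ to be its center. By Markov's inequality, any positive $T$ with
$$T\ge20\sup_{\|f_j\|_{\mathcal Y}\le1}\mathbb E\Big\|k^{-1/2}\sum_jg_jf_j\Big\|_{\mathcal Y}$$
is a $k$-type bound.

For an ellipsoid, a second-moment calculation shows that the supremum is at most 1. This gives (a).

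For $1\le p\le2$,
$$\mathbb E\Big\|\sum_jg_jf_j\Big\|_p^p\le\sum_i\Big(\sum_jf_{j,i}^2\Big)^{p/2}\le\sum_j\|f_j\|_p^p .$$
So $T=20k^{1/p-1/2}$ works for an $\ell_p$ ball. It also works for the residual class, after subtracting from each $f_j$ its best $\ell_p$ fit. This gives (b).

For a general convex set, write $f_j=u_j-v_j$ with $u_j,v_j\in\mathcal Y$, and take $b=k^{-1}\sum_j(u_j+v_j)/2$. If $\max_j|g_j|\le T/(2\sqrt k)$, the vector in (1) is a convex combination of the $u_j$ and $v_j$. This event has probability at least $0.9$ when $T=2\sqrt{2k\log(20k)}$, which gives (c). ∎
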